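# Recurrent Safety Certificates: How Many Cells Does Nonparametric Verification Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent control barrier functions certify safety from finitely many trajectories. Through a Lipschitz bound $L$, each trajectory accounts for a norm ball, or cell, of initial states. We ask how few cells such a certificate can have. With cubical cells, every system in $\mathbb R^n$ needs at least $2^n$. We show that this cost is avoidable for smooth systems satisfying the Lie algebra rank condition. Every certifiable state of such a system can be steered safely into an open set whose points can be joined safely within some time $T$. The state then has a certificate with $O(n+n^2LT)$ Euclidean cells, plus one cell per recurrence horizon of travel. The order $n^2LT$ is necessary in a sufficiently thin corridor around any periodic orbit of period $T$ under sufficiently weak actuation, and in that setting no norm improves it by more than a factor $\log n$. Large sets remain expensive. If inputs change the velocity by at most $M$, certifying a ball of radius $R\le M/(8L)$ with Euclidean cells takes a number of cells exponential in $n(LR/M)^2$. This exponent has the right order for fully actuated systems around an equilibrium. Without inputs, every Euclidean certificate is exponentially large.

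## I. Introduction

Hamilton–Jacobi reachability [1] and control barrier functions [2] establish safety by exhibiting a control invariant set, and both become expensive as the dimension grows. Building on recurrent sets [3] and recurrent barrier functions [4], Liu and Mallada [5] ask only that trajectories return to a set within a time $\tau$. Their Recurrent Control Barrier Functions (RCBFs) are verified one cell at a time: the center of the cell is simulated, and Grönwall's inequality accounts for the other points. The outcome is a finite proof of safety for all time, and its length is the number of cells.

Existing counts of this kind are exponential in the dimension $n$. The algorithm of [5] splits a cube into $3^n$ pieces. The number of trajectories guaranteed for chain policies [6] is exponential, as are the recent sample bounds for recovering reachable sets [7]. These results concern a particular construction or an entire region. They do not say whether the safety of a single state has a short proof.

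In this paper, we study the shortest such proof. Grönwall's inequality enlarges every cell, even where the dynamics contract, so all contraction must come from covering balls by smaller balls. The cost of doing so depends on three things.

1. **The norm.** Cubes force $2^n$ cells for every system (Theorem 1).
2. **The turnaround time.** Under the Lie algebra rank condition, every certifiable state has a Euclidean certificate of size $O(n+n^2LT)$, plus one cell per horizon of travel (Theorems 2 and 3). Here $T$ is the time needed to move between the points of a suitable open set. The order $n^2LT$ is optimal in thin corridors around weakly actuated periodic orbits (Theorem 4).
3. **The control authority.** With Euclidean cells and authority $M$, polynomially many cells cannot certify a ball of radius beyond the order $(M/L)\sqrt{\log n/n}$. Fully actuated systems attain this order around an equilibrium (Theorems 5 and 6).

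To our knowledge, these are the first bounds for such certificates that are polynomial in the dimension, and the first matching lower bounds.

Section II defines certificates and reviews related work. Section III constructs small certificates, and Section IV shows that their size is optimal. Section V relates the number of cells to the size of the certified set. Section VI gives an example, and Section VII concludes.

*Notation.* Throughout, $n\ge2$. Unless specified, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$. Its closed balls are $\mathcal B_r(x)$, and $\mathcal B:=\mathcal B_1(0)$. The signed distance $\mathrm{sd}(\cdot,S)$ is negative inside $S$. Logarithms are natural.

## II. Preliminaries and Related Work

### A. Problem Statement

Consider the control system

$$\dot x=F(x,u),\qquad x\in\mathbb R^n,\quad u\in U,\tag{1}$$

with measurable inputs and solutions $\phi(t,x,u)$. The unsafe set $\mathcal X_u$ is closed, and $\mathcal X_s$ denotes its complement. A trajectory is *safe* if it stays in $\mathcal X_s$. We fix a horizon $\tau>0$.

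**Assumption 1 (Lipschitz Bound).** The set $U$ is compact, $F$ is continuous, and for some $L>0$,

$$\|F(x,u)-F(y,u)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n,\ u\in U.$$

Assumption 1 is in force throughout, with $L$ taken in the norm that defines the cells. The next assumption is used only in Theorems 2 and 3.

**Assumption 2 (Accessibility).** The vector fields $F(\cdot,u)$, $u\in U$, are smooth, and the Lie algebra they generate has rank $n$ at every point of $\mathcal X_s$.

Under Assumption 2, Krener's theorem [8] gives the following. For every $x\in\mathcal X_s$ and $\delta>0$, there is a piecewise constant input with $n$ pieces, of positive durations and total duration below $\delta$, whose endpoint from $x$ has rank $n$ as a function of the durations. The same holds in reversed time. In particular, the set of states that can be steered to $x$ in a time in $(0,\delta]$ has nonempty interior.

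### B. Certificates and RCBFs

**Definition 1 (Certificate).** A certificate of size $N\ge1$ consists of cells $g_i=\mathcal B_{r_i}(x_i)$ with $r_i>0$, inputs $u_i$, and times $t_i\in(0,\tau]$, for $i=1,\dots,N$. With

$$S:=\bigcup_i g_i,\qquad g_i(t):=\mathcal B_{r_ie^{Lt}}\big(\phi(t,x_i,u_i)\big),$$

we require, for every $i$:

- **(C1)** $g_i(t_i)\subseteq\operatorname{int}S$;
- **(C2)** $g_i(t)\subseteq\mathcal X_s$ for all $t\in[0,t_i]$.

We call $g_i(\cdot)$ a *tube* and $\phi(\cdot,x_i,u_i)$ its *central trajectory*. Cells may overlap. We write $N(x)$ for the least size of a certificate with $x\in S$.

Following [5], a continuous function $h$ is an RCBF with constant rate $\alpha>0$ if there is $c>0$ with the following property: whenever $h(x)\ge-c$, some input $u$ and time $t\in(0,\tau]$ satisfy $e^{\alpha t}h(\phi(t,x,u))\ge h(x)$.

**Lemma 1.** *Given a certificate, every state of $S$ has a trajectory that is safe for all time and visits $S$ at intervals of length at most $\tau$. Moreover, $h=-\mathrm{sd}(\cdot,S)$ is an RCBF for all large $\alpha$.*

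*Proof.* By Grönwall's inequality, $y\in g_i$ implies $\phi(t,y,u_i)\in g_i(t)$. Concatenating the inputs proves the first claim, since $\min_it_i>0$. By (C1) and compactness, there are $c,\delta>0$ such that $h(\phi(t_i,y,u_i))\ge\delta$ for all $y\in\mathcal B_{r_i+c}(x_i)$. These balls cover $\{h\ge-c\}$. It suffices to take $\delta e^{\alpha t_i}\ge\max h$ for all $i$. ∎

Condition (C1) is the cell test of [5, Theorem 5] with its rate left free. That test reads

$$e^{\alpha t}\big(h(\phi(t,x_i,u_i))-r_ie^{Lt}\big)\ge h(x_i)+r_i\qquad\text{for some }t\in(0,\tau].$$

For a cell of $S$ the right side is positive, so the test implies (C1). Conversely, (C1) implies the test for large $\alpha$.

Condition (C2) is the avoidance test of [5, Theorem 4], imposed up to the return time and on the *same* input as (C1). Using the same input matters. For $\dot x=u\in[1,5]$ and $\mathcal X_u=[0,1]$, the state $-2$ can avoid $\mathcal X_u$ for one time unit, and it can reach the safe ray $[2,\infty)$ within one time unit. Yet all of its trajectories hit $\mathcal X_u$.

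### C. Related Work

The idea of balancing Grönwall growth against subdivision comes from quantized control [9], where quantizer design has also been posed as a covering problem [10]. Invariance entropy [11] and recurrence entropy [12] measure the growth rate of the number of open-loop inputs needed over long times. They do not count cells, since a few cells can generate exponentially many concatenated inputs. Our use of controllable loops follows their use in entropy bounds [13], and Theorem 3 adapts the usual existence argument for control sets [14].

On the geometric side, let $H$ be the least number of translates of $\lambda\mathcal B$ that cover $\mathcal B$, minimized over $\lambda<1$. This is the *illumination number*. It is always at least $n+1$, equals $n+1$ for smooth balls, and equals $2^n$ for cubes [15]. Coverings by unequal smaller balls are studied in [16], [17]. Lemma 3 below is an estimate of that type.

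## III. Certificates of Polynomial Size

In this section, we first isolate the cost imposed by the norm. We then construct small certificates and show that the construction applies to every certifiable state.

### A. The Cost of the Norm

**Theorem 1 (Minimum Size).** *Every family of cells satisfying (C1) has at least $H$ members. Suppose that $p\in\mathcal X_s$ and that, for every $t>0$, all states near $p$ can be steered to $p$ in a time in $(0,t]$. Then $N(p)=H$.*

*Proof.* If $r_i$ is the largest radius, then $g_i(t_i)$ is covered by the cells, and all of them are strictly smaller than it. Hence $N\ge H$.

For the second claim, let $\mathcal B\subseteq\bigcup_{j=1}^H(a_j+\lambda\mathcal B)$ with $\lambda<1$. Choose $t\le\tau$ so small that $\lambda e^{Lt}<1$ and all trajectories of duration at most $t$ ending at $p$ stay in a compact subset of $\mathcal X_s$. The cells $\mathcal B_{\lambda\rho}(p+\rho a_j)$ cover $\mathcal B_\rho(p)$. For small $\rho$, their centers can be steered to $p$ within time $t$, and the resulting tubes satisfy (C1) and (C2). ∎

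Cubes therefore need $2^n$ cells even for the easiest system. Rounder balls can be shrunk with far fewer pieces, as the following standard covering shows.

**Lemma 2.** *For the $\ell^q$ norm, $1\le q<\infty$, the $2n$ balls of radius $\lambda=(1-1/n)^{1/q}$ centered at $\pm n^{-1/q}\mathbf e_j$ cover $\mathcal B$.*

*Proof.* Let $a=n^{-1/q}$ and $y\in\mathcal B$. By symmetry, assume $y_1=\max_j|y_j|$. If $y_1\ge a$, then $(y_1-a)^q\le y_1^q-a^q$, so $\|y-a\mathbf e_1\|^q\le1-1/n$. Otherwise,

$$\|y-a\mathbf e_1\|^q\le(n-1)y_1^q+(a-y_1)^q.$$

The right side is convex in $y_1\in[0,a]$ and is at most $1-1/n$ at both ends. ∎

### B. Shrinking Cells at a Hub

Lemma 2 reduces the radius only slightly, so it must be applied many times. To keep the pieces from multiplying, we steer their centers to a common point after each application.

**Definition 2 (Hub).** A nonempty open set $V\subseteq\mathcal X_s$ is a *hub with turnaround time $T$* if, for all $y,z\in V$, some safe trajectory goes from $y$ to $z$ in a time in $(0,T]$.

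For example, let $F$ be $C^1$ in $(x,u)$, and take a safe $T$-periodic trajectory whose input stays in a compact subset of $\operatorname{int}U$. If the linearization along it is controllable over one period, the implicit function theorem gives a hub with turnaround time $T$ around its initial point. A single input can suffice.

**Theorem 2 (Polynomial Certificates).** *Let Assumption 2 hold, and use the $\ell^q$ norm, $1\le q<\infty$. If $x$ can be steered safely, in time $T_0\ge0$, into a hub with turnaround time $T$, then*

$$N(x)\le 2n\lceil qnLT\rceil+\lceil T/\tau\rceil+\lceil T_0/\tau\rceil.\tag{2}$$

*Proof.* Let $V$ be the hub and $p\in V$ the point reached from $x$. Put $K=\lceil qnLT\rceil$ and take $\lambda$ from Lemma 2. Then $\lambda^K<e^{-K/(qn)}\le e^{-LT}$. We can thus choose $L'>L$ and $\delta\in(0,\tau]$ such that

$$\lambda^Ke^{L'(T+K\delta)}\le1.\tag{3}$$

We also take $\delta$ so small that all trajectories of duration at most $K\delta$ ending at $p$ stay in a compact set $Q\subset V$.

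**(i) Meeting points.** Set $p_K=p$. For $k=K-1,\dots,0$, use Krener's theorem to choose $p_k$ in the interior of the set of states that can be steered to $p_{k+1}$ in a time in $(0,\delta]$. All these steering trajectories lie in $Q$, because each extends to one that ends at $p$ within time $K\delta$. In particular, $p_0\in V$.

**(ii) Shrinking.** For small $\rho>0$, put $R_k=\rho(\lambda e^{L'\delta})^k$. For each $k<K$, cover $\mathcal B_{R_k}(p_k)$ by $2n$ cells of radius $\lambda R_k$. If $\rho$ is small enough, their centers can be steered to $p_{k+1}$ within time $\delta$. Their tubes then end in the interior of $\mathcal B_{R_{k+1}}(p_{k+1})$.

**(iii) Closing the loop.** Let $\gamma$ be a safe trajectory from $p$ to $p_0$ of duration at most $T$. Cut its time interval into $\lceil T/\tau\rceil$ equal pieces. At the start $s$ of each piece, place the cell $\mathcal B_{R_Ke^{L's}}(\gamma(s))$, and let it follow $\gamma$ for that piece. The first of these cells is $\mathcal B_{R_K}(p_K)$. Since $L'>L$, each tube ends in the interior of the next cell. By (3), the last one ends in the interior of $\mathcal B_{R_0}(p_0)$.

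**(iv) The approach.** Treat the trajectory from $x$ to $p$ in the same way, with $\lceil T_0/\tau\rceil$ cells of radii $R_Ke^{-L'(T_0-s)}$.

This proves (C1), and $x\in S$. All central trajectories lie in a compact subset of $\mathcal X_s$ that does not depend on $\rho$. Hence (C2) holds for small $\rho$. Counting the cells gives (2). ∎

For Euclidean cells, the first term of (2) is at most $4n^2LT+2n$. The theorem also applies when only a bound $L_\infty$ in the maximum norm is known, since $L=n^{1/q}L_\infty$ is then valid in $\ell^q$. For $n\ge3$, the choice $q=\log n$ makes the first term $O(n+n^2L_\infty T\log n)$. Rounding the corners of the cubes thus removes the exponential factor.

### C. Every Certifiable State Reaches a Hub

**Theorem 3 (Completeness).** *Let Assumption 2 hold. If $x$ lies in the set $S$ of a certificate, in any norm, then $x$ can be steered safely into a hub.*

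*Proof.* Write $y\rightsquigarrow z$ if there are a neighborhood of $y$, a neighborhood of $z$, and a $T>0$ such that every point of the first can be steered safely to every point of the second in a time in $(0,T]$. This relation is transitive, and each set $\{y:y\rightsquigarrow z\}$ is open.

Let $Z=\bigcup_ig_i(t_i)$, a compact subset of $\operatorname{int}S$, and let $y\in Z$. Apply Krener's theorem at $y$, with $\delta$ so small that the trajectory stays in $\operatorname{int}S$, and call its endpoint $w$. The implicit function theorem, applied to the durations, gives $y\rightsquigarrow w$.

Choose a cell $g_i\ni w$ and put $z=\phi(t_i,w,u_i)\in Z$. The map $\phi(t_i,\cdot,u_i)$ is a homeomorphism, and its trajectories from points near $w$ are safe. Hence $y\rightsquigarrow z$.

By compactness, there is a finite set $Z_0\subseteq Z$ such that every point of $Z$ has a successor in $Z_0$. The state $x$ can be steered safely into $Z$. Following successors from there, we eventually repeat a point $p$, so $p\rightsquigarrow p$. The intersection of the two corresponding open neighborhoods of $p$ is a hub. ∎

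## IV. Optimality of the Quadratic Bound

We now show that the term $n^2LT$ in (2) is necessary for a system that cannot stop and must follow a periodic orbit.

**Theorem 4 (Lower Bound Along an Orbit).** *There is an absolute constant $c>0$ with the following property. Fix a norm, a bound $L>0$, and a smooth vector field $f$ with a nonconstant periodic orbit $\Gamma$ of least period $T$. There is $\varepsilon>0$ such that, if $\mathcal X_s$ lies within distance $\varepsilon$ of $\Gamma$ and $\|F(x,u)-f(x)\|\le\varepsilon$ on $\mathcal X_s\times U$, then every certificate, for every $\tau$, has size*

$$N\ge c\,\frac{n^2LT}{\log n}.$$

*For the Euclidean norm, $N\ge c\,n^2LT$.*

Radii grow exponentially along the orbit, so they must be reduced somewhere. The two lemmas below determine the cost of that reduction.

### A. Covering by Smaller Balls

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. In a normed space of dimension $m\ge1$, put $\kappa=c_0m^2/\log(m+1)$, or $\kappa=c_0m^2$ if the space is Euclidean. If finitely many balls of radii $\lambda_1,\lambda_2,\dots$ cover the unit ball, then $\lambda_j>e^{-j/\kappa}$ for some $j$.*

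*Proof.* See the Appendix. ∎

Lemma 3 does not apply directly, because a tube may be covered partly by larger cells. The next lemma eliminates those cells when all of them move in nearly the same direction.

**Lemma 4.** *Let $v$ be a unit vector, $P$ the quotient map onto $\mathbb R^n/\mathbb Rv$, $0<\sigma\le\frac12$, and $R>0$. Let $W$ be a finite union of balls $g_i$ that contains a ball of radius $R$. Call $g_i$ large if its radius is at least $R$, and small otherwise. Suppose that every large ball satisfies $g_i+d_i\subseteq W$, where*

$$d_i=s_i(v+\nu_i),\qquad s_i>0,\quad\|\nu_i\|\le\sigma.\tag{4}$$

*Then the images under $P$ of the small balls, with their radii increased by $12\sigma R$, cover a ball of radius $R$ in the quotient norm.*

*Proof.* The claim is immediate if the small balls alone cover a ball of radius $R$. Assume they do not. In particular, there is a large ball.

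Take a linear functional $\Lambda$ of norm one with $\Lambda(v)=1$. By (4),

$$\Lambda(d_i)\ge s_i/2>0,\qquad\|Pd_i\|\le2\sigma\Lambda(d_i).$$

Let $\mu$ be the maximum of $\Lambda$ on the large balls. Choose a ball $D$ of radius $R$ that lies in a large ball and contains a maximizer. Then $\Lambda\ge\mu-2R$ on $D$.

Start from any $y\in D$. While the current point lies in a large ball $g_i$, add $d_i$ to it. The point stays in $W$, and $\Lambda$ increases by an amount bounded below. The process therefore stops in a small ball.

Suppose some step has $\Lambda(d_i)>4R$. Choose a ball $D'\subseteq g_i$ of radius $R$ that contains the current point. Then $\Lambda\ge\mu-4R$ on $D'$, so $\Lambda>\mu$ on $D'+d_i\subseteq W$. This ball is covered by small balls alone, contrary to our assumption.

Every step thus increases $\Lambda$ by at most $4R$, and the total increase is at most $6R$. The image under $P$ moves by at most $12\sigma R$. Hence the enlarged images cover $P(D)$. ∎

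### B. Proof of Theorem 4

Take $\kappa$ from Lemma 3 with $m=n-1$, and put $N_0=\kappa LT/8$. It suffices to exclude a certificate with $N<N_0$.

**(i) Choice of $\varepsilon$.** Choose $\sigma\in(0,\frac12]$ such that

$$12\sigma\le e^{-j/\kappa}-e^{-2j/\kappa}\qquad\text{for all integers }1\le j\le N_0.\tag{5}$$

Parametrize $\Gamma$ by a solution $\gamma:\mathbb R/T\mathbb Z\to\mathbb R^n$, and put $v_0=\min\|\dot\gamma\|>0$. A tubular neighborhood gives a smooth *phase* $\theta$, defined near $\Gamma$, with $\theta(\gamma(s))=s$. Choose $\eta>0$ such that $6N_0\eta\le T/2$ and $\dot\gamma$ varies by at most $\sigma v_0/2$ on arcs of length $6N_0\eta$.

For small $\varepsilon$, the following hold:

- (a) $\frac12\le\dot\theta\le2$ along safe trajectories;
- (b) $\|F(x,u)-\dot\gamma(\theta(x))\|\le\sigma v_0/2$ on $\mathcal X_s\times U$;
- (c) any two points of a ball contained in $\mathcal X_s$ have phases within $\eta$.

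Property (c) holds because $\Gamma$ has empty interior, so the radii of such balls tend to zero with $\varepsilon$.

**(ii) Stations.** Consider the closed arcs of half-length $3\eta$ centered at the phases $\theta(x_i)$. Call the components of their union *stations*, and number them cyclically. Their total length is at most $T/2$. Assign each cell to the station containing the phase of its center, and let $W_k$ be the union of the cells of station $k$.

By (C1) and (c), every central trajectory starts and ends in the interior of a station. If it ends in station $k$, then its final ball $g_i(t_i)$ lies in $W_k$.

Suppose the central trajectory of a cell $g_i$ never exits its own station $k$. Put $d_i=\phi(t_i,x_i,u_i)-x_i$. Then $g_i+d_i\subseteq W_k$. By (b) and the choice of $\eta$, the vector $d_i$ has the form (4), where $v$ is the direction of $\dot\gamma$ at a fixed phase of the station.

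It follows that some central trajectory exits each station. Otherwise, a point of $W_k$ maximizing the functional $\Lambda$ of Lemma 4 could be moved to a point of $W_k$ with a larger value.

**(iii) Growth between stations.** Let $a_k$ be the largest radius of a tube at a moment when its central trajectory enters station $k$. Define $b_k$ in the same way for exits. A trajectory that exits a station must cross the whole gap after it. If that gap has length $G_k$, then (a) gives $a_{k+1}\ge b_ke^{LG_k/2}$. Summing around the circle,

$$\sum_k\log\frac{a_k}{b_k}\ge\frac{LT}{4}.\tag{6}$$

**(iv) Shrinking within a station.** Suppose $b_k<R\le a_k$. The tube that enters with radius $a_k$ cannot exit afterwards, so $W_k$ contains a ball of radius $R$. Cells of station $k$ with radius at least $R$ cannot exit either. Hence Lemma 4 applies to $W_k$.

List the radii of its small cells as $\rho_1\ge\rho_2\ge\cdots$. Lemma 3, applied in the quotient, gives an index $j$ with $\rho_j/R+12\sigma>e^{-j/\kappa}$. By (5), at least $j$ cells of the station have radii in $(Re^{-2j/\kappa},R)$.

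Start with $R=a_k$, and repeatedly replace $R$ by $Re^{-2j/\kappa}$ until $R\le b_k$. The intervals obtained are disjoint, so the station has at least $\frac\kappa2\log(a_k/b_k)$ cells. This bound is trivial when $a_k\le b_k$. Summing over the stations and using (6) gives $N\ge N_0$, a contradiction. ∎

## V. Conservativeness Versus Number of Cells

Theorem 2 gives no lower bound on the radii of its cells. In this section, we determine the cost of certifying a ball of prescribed radius. The norm is Euclidean.

### A. A Lower Bound for All Systems

**Theorem 5 (Cost of a Ball).** *Suppose $\|F(x,u)-f(x)\|\le M$ for all $x$ and $u$, where $f$ is $L$-Lipschitz and $M\ge0$. If $N$ Euclidean cells satisfy (C1) and their union contains a ball of radius $R>0$, then*

$$N\ge\frac13\exp\left(\frac{n}{240^2}\Big(\frac{LR}{LR+M}\Big)^2\right).\tag{7}$$

*In particular, for a system without inputs, every Euclidean certificate has size at least $\frac13e^{n/240^2}$.*

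We have not optimized the constant. The proof finds a direction along which a small certificate cannot oppose the growth of its own tubes.

*Proof.* The right side of (7) increases with $R$, so we may take $R$ to be the largest radius of a ball in $S$. Rescale space and time so that $R=L=1$, and put $A=1+M$. By (C1), $r_ie^{t_i}\le1$ for every $i$. Suppose $N<\frac13\exp(n/(240A)^2)$.

**(i) A moving frame.** Let $z(s)$ solve $\dot z=f(z)$, with $\mathcal B_1(z(0))\subseteq S$. Put $d_i=\phi(t_i,x_i,u_i)-x_i$ and

$$w_i(s)=x_i-z(s),\qquad v_i(s)=\frac{d_i-\big(z(s+t_i)-z(s)\big)}{e^{t_i}-1}.$$

Grönwall's inequality and the bound $\|\ddot z\|\le\|\dot z\|$, valid almost everywhere, give

$$\|v_i(s)\|\le\|w_i(s)\|+M,\qquad\|\dot v_i(s)\|\le\|\dot z(s)\|.\tag{8}$$

Let $I_i$ be the smallest interval containing $\{s\in[0,1]:\|w_i(s)\|+M\le9A\}$, and ignore indices for which it is empty.

Either $z$ is constant, or its direction of motion turns at rate at most one. In the latter case, on $[0,1]$ this direction stays within angle $\frac12$ of its value at $s=\frac12$. The length of $z$ on $I_i$ is therefore at most $18A/\cos\frac12<21A$. By (8), each of the curves $w_i$ and $v_i$ on $I_i$ starts within $9A$ of the origin and has length at most $21A$.

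**(ii) A nearly orthogonal direction.** Let $p$ be uniform on the unit sphere. For a unit vector $a$, the even moments of $\sqrt n\langle a,p\rangle$ are at most those of a standard Gaussian. Hence

$$\mathbb E\exp\big(n\langle a,p\rangle^2/4\big)\le\sqrt2.$$

If $\zeta$ is one of the curves above and $s_*=\min I_i$, then

$$\sup_{I_i}|\langle\zeta,p\rangle|\le|\langle\zeta(s_*),p\rangle|+\int_{I_i}|\langle\dot\zeta,p\rangle|\,ds.$$

The right side is at most $30A$ times an average of $|\langle a,p\rangle|$ over unit vectors $a$. By Jensen's and Markov's inequalities, it exceeds $\frac14$ with probability at most $\sqrt2\exp(-n/(240A)^2)$. There are at most $2N$ curves, so some unit vector $p$ satisfies

$$|\langle w_i(s),p\rangle|\le\tfrac14,\qquad|\langle v_i(s),p\rangle|\le\tfrac14\qquad\text{for all }i\text{ and }s\in I_i.\tag{9}$$

**(iii) Escape.** Set $y_0=z(0)+p\in S$ and $s_0=0$. Given $y_k\in S$, choose a cell $g_i\ni y_k$ and put

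$$y_{k+1}=y_k+d_i+r_i(e^{t_i}-1)p,\qquad s_{k+1}=s_k+t_i.$$

Then $y_{k+1}\in g_i(t_i)\subseteq S$, so the process continues. The differences $\Delta_k=y_k-z(s_k)$ satisfy

$$\Delta_{k+1}=\Delta_k+(e^{t_i}-1)\big(v_i(s_k)+r_ip\big).\tag{10}$$

Since $\|w_i(s_k)\|\le\|\Delta_k\|+1$, induction with (8) and (10) gives

$$\|\Delta_k\|+2+M\le(3+M)e^{s_k}.$$

Hence $s_k\in I_i$ whenever $s_k\le1$.

For such $k$, put $\psi_k=\langle\Delta_k,p\rangle$. By (9),

$$r_i\ge\langle y_k-x_i,p\rangle\ge\psi_k-\tfrac14.$$

Substituting this into (10) and using (9) again gives $\psi_{k+1}-\frac12\ge e^{t_i}(\psi_k-\frac12)$. Since $\psi_0=1$, we obtain $\psi_k-\frac12\ge e^{s_k}/2$. At the last index with $s_k\le1$,

$$r_ie^{t_i}\ge e^{s_{k+1}}/2>e/2>1,$$

a contradiction. ∎

### B. A Matching Construction

**Theorem 6 (Fully Actuated Systems).** *Let $F(x,u)=f(x)+u$ with $\|u\|\le M$, where $f$ is $L$-Lipschitz and $f(0)=0$. Suppose $0<8LR\le M$ and $\mathcal B_{2R}(0)\subseteq\mathcal X_s$. For every $\tau>0$, there is a Euclidean certificate with $S\supseteq\mathcal B_R(0)$ and*

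$$N\le3n\cdot3^{128n(LR/M)^2}.$$

*If also $R\le M/(4L\sqrt n)$, then $2n$ cells suffice.*

*Proof.* Suppose that unit vectors $a_1,\dots,a_N$ satisfy $\max_j\langle a_j,y\rangle\ge s\|y\|$ for all $y$, where $4LR/M\le s\le1/\sqrt2$. Choose $\xi\in(0,s]$ so small that $t:=2\xi R/M\le\tau$. For $y\in\mathcal B_R(0)$ and a suitable $j$,

$$\|y-\xi Ra_j\|^2\le\|y\|^2-2\xi sR\|y\|+\xi^2R^2\le R^2(1-\xi s).$$

The last step uses convexity in $\|y\|\in[0,R]$. Thus the cells of radius $r=R\sqrt{1-\xi s}$ centered at $\xi Ra_j$ cover $\mathcal B_R(0)$.

Since $\|f\|\le M/2$ on $\mathcal B_R(0)$, each center can be steered straight to the origin at speed $M/2$. This takes time $t$. As $Lt\le\xi s/2$, we have $re^{Lt}<R$, which gives (C1). The tubes stay in $\mathcal B_{2R}(0)$, which gives (C2).

The $2n$ vectors $\pm\mathbf e_j$ have $s=1/\sqrt n$, which proves the last claim. In general, split the coordinates into

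$$b=\min\{n,\lfloor(M/8LR)^2\rfloor\}$$

blocks of size at most $\lceil n/b\rceil$. In each block, take a $1$-net of the unit sphere with at most $3^{\lceil n/b\rceil}$ points, which exists by the volume bound. Some block carries a component of $y$ of norm at least $\|y\|/\sqrt b$, so these vectors have $s=1/(2\sqrt b)\ge4LR/M$. Their number is at most $b\,3^{\lceil n/b\rceil}$, which is within the stated bound. ∎

In the setting of Theorem 6, Theorems 1, 5 and 6 determine the least number $N_R$ of cells that certify $\mathcal B_R(0)$. With absolute implied constants,

$$\log N_R\asymp\log n+n\,(LR/M)^2.$$

## VI. An Example with One Input

Let $n$ be even, let $J$ be the planar rotation by $\pi/2$, and consider

$$\dot x=\operatorname{diag}\big(J,2J,\dots,\tfrac n2J\big)\,x+bu,\qquad b=(1,0,\dots,1,0)^\top,\quad|u|\le\varepsilon.$$

Let $\mathcal X_s$ be the open $\varepsilon$-neighborhood of the unforced orbit through $b$, and take $\tau=1$. The system is controllable, so Assumption 2 holds, and a neighborhood of $b$ is a hub with $T=2\pi$. In the Euclidean norm, $L=n/2$. For sufficiently small $\varepsilon$, depending on $n$, Theorems 2 and 4 give

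$$c\pi n^3\le N(b)\le2n\lceil2\pi n^2\rceil+7.$$

The upper bound holds for every $\varepsilon>0$. For $n=60$, fewer than $3\times10^6$ Euclidean cells suffice, while any certificate made of cubes has more than $10^{18}$.

## VII. Conclusion and Discussion

For accessible systems, certifying one state by recurrence takes a number of Euclidean cells polynomial in $n$, in $LT$, and in the number of horizons traveled. Cubical cells force exponential size. With Euclidean cells, so does the absence of inputs, or the demand to certify a ball of radius comparable to $M/L$.

These results have several limits. Theorem 2 proves existence and does not give an efficient search. Its cells may be very small, and $T$ may itself grow with $n$. The lower bounds concern bounded certificates built from one norm and one Lipschitz bound. They do not cover verifiers that use contraction estimates, or that take an unbounded region to be safe in advance. It remains open whether the factor $\log n$ in Theorem 4 can be removed, and whether systems without inputs need exponentially many cells in every norm.

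## Appendix

### A. Proof of Lemma 3

If the claim holds for one value of $\kappa$, it holds for all smaller values. Suppose it fails. After enlarging the balls, we may assume that the unit ball centered at the origin is covered by balls of radii $\lambda_j=e^{-j/\kappa}$. Put $k=\lfloor m/2\rfloor$ and $l=m-k$, so that $l\ge m/2$ and $k+1\ge m/2$. Let $Y$ be a $k$-dimensional subspace containing the centers of the balls with $j\le k$.

**Case 1: arbitrary norm.** Take $\kappa=m^2/(16\log(m+1))$, and pass to the quotient by $Y$. The first $k$ balls map into the ball of radius $e^{-1/\kappa}$ about the origin. With $z=e^{-l/\kappa}$, comparing volumes gives

$$1\le z+\sum_{j>k}z^j,\qquad\text{that is,}\qquad(1-z)^2\le z^{k+1}.$$

However, $l/\kappa\ge8\log(m+1)/m$. This gives $z^{k+1}\le(m+1)^{-4}$ and $1-z\ge1-e^{-1/m}\ge(m+1)^{-1}$, a contradiction.

**Case 2: Euclidean norm.** Take $\kappa=m^2/320$. By Case 1, after decreasing $c_0$, it suffices to treat large $m$. We use Gaussian measure as in [19].

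The unit sphere $\Sigma$ of $Y^\perp$ misses the first $k$ balls. For $j>k$, let $o_j$ be the projection of the $j$th center onto $Y^\perp$. A point $y\in\Sigma$ in the $j$th ball satisfies

$$2\langle y,o_j\rangle\ge1-\lambda_j^2+\|o_j\|^2\ge2\|o_j\|s_j,\qquad s_j:=\sqrt{1-\lambda_j^2}.$$

Thus the $j$th ball meets $\Sigma$ within a cap $\{\langle y,a_j\rangle\ge s_j\}$, for some unit vector $a_j\in Y^\perp$. By monotonicity of the surface area of convex bodies, it also covers at most a fraction $\lambda_j^{l-1}$ of $\Sigma$.

Let $G$ be a standard Gaussian vector in $Y^\perp$. Let $\mathcal E$ be the event that $|\langle G,a_j\rangle|<s_j\sqrt l/2$ for all balls with $k<j\le\kappa$. For these indices $s_j^2\ge j/(2\kappa)$, so the $j$th condition fails with probability at most

$$e^{-s_j^2l/8}\le e^{-10j/m}\le e^{-5}.$$

Šidák's inequality [18] states that the Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. Therefore

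$$\mathbb P(\mathcal E)\ge\prod_{j>k}\big(1-e^{-10j/m}\big)\ge\exp\big(-2e^{-5}(1+m/10)\big)\ge e^{-m/50}.$$

On $\mathcal E$, either $\|G\|<\sqrt l/2$, or the point $G/\|G\|$ lies in a ball with $j>\kappa$. By Chernoff's bound, the first event has probability at most $(e^{3/4}/4)^{l/2}\le e^{-m/8}$. The second has probability at most

$$\sum_{j>\kappa}e^{-j(l-1)/\kappa}\le e^{1-m/2}(1+m^2).$$

Hence $e^{-m/50}\le e^{-m/8}+e^{1-m/2}(1+m^2)$, which is false for large $m$. ∎
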